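# Sign-blind statistical leverage scores and optimal row selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hook proposed estimating the statistical leverage scores of $A\in\mathbb C^{n\times d}$ from the moduli of its entries, by solving an optimal assignment problem. We determine how well rows can be selected from the moduli alone, when the moduli are arbitrary and the phases are independent and uniform. For every $r\ge 6d$, the best distortion that can be guaranteed with $r$ rows is $\exp\Theta(\sqrt t+t)$, where $t=(d/r)\log d$. The rows come from a smoothed assignment problem, whose solution also approximates the scores to within an absolute constant factor on 99% of the leverage. Both results follow from a new inequality for sums of independent rank one matrices. It bounds the expected inverse and the lower tail of the smallest eigenvalue with no logarithmic oversampling, and it places no restriction on the sparsity pattern.

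## 1 Introduction

Let $A\in\mathbb C^{n\times d}$ have rank $d$ and rows $a_1^*,\dots,a_n^*$. Its *statistical leverage scores* are

$$p_i(A)=\max_{x\neq0}\frac{|a_i^*x|^2}{\|Ax\|^2}=a_i^*(A^*A)^{-1}a_i,\qquad i=1,\dots,n.\tag{1}$$

They sum to $d$ and are unchanged by scaling the columns. They are used to choose a small weighted set of rows that can replace $A$, for instance in a least squares problem [8]. Such a choice is a diagonal matrix $D$ with few nonzero entries, and its *distortion* is

$$\kappa(D,A)=\max_{x\ne0}\frac{\|DAx\|^2}{\|Ax\|^2}\Big/\min_{x\ne0}\frac{\|DAx\|^2}{\|Ax\|^2}.$$

Hook [11] suggested that the scores can be estimated from the matrix of moduli $|A|$. He defined max-plus scores through optimal assignments of $\log|A|$, and proved that they give the growth rates of the true scores for generic matrices of Puiseux series. For a fixed matrix he proposed, as a heuristic, that they give the right order of magnitude for all but a small set of phases. His experiments indicated that they are good enough for sampling.

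This raises the question of what any method that sees only $|A|$ can achieve. We answer it in the model that Hook used to test his heuristic. Say that $A$ has *random phases* if $|A|$ is fixed and the arguments of the nonzero entries are independent and uniform. We assume only that the zero pattern allows rank $d$, so that $A$ has rank $d$ almost surely.

**Theorem 1.1.** *There are absolute constants $C,c,d_0>0$ such that the following hold for matrices with random phases.*

**a)** *For every integer $r\ge6d$, Algorithm 1 constructs from $|A|$ a deterministic diagonal matrix $D$ with at most $r$ nonzero entries. For each $0<\delta<1$, with probability at least $1-\delta$,*
$$\log\kappa(D,A)\le C(\sqrt t+t),\qquad t=\frac dr\log\frac{2d}\delta .$$

**b)** *For all $r\ge d\ge d_0$ there is a choice of $|A|$ with the following property. Every diagonal $D$ that is independent of the phases and has at most $r$ nonzero entries satisfies, with probability at least $9/10$,*
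$$\log\kappa(D,A)\ge c(\sqrt t+t),\qquad t=\frac dr\log d .$$

Thus $6d$ rows give polynomial distortion whatever the range of the moduli, and distortion $1+\varepsilon$ takes $\Theta(\varepsilon^{-2}d\log d)$ rows. When the phases are known, $O(\varepsilon^{-2}d)$ rows suffice [1]. Once the right scaling of $A$ is found, the range $r\gg d\log d$ follows from matrix concentration. Smaller $r$ needs Theorem 1.3 below, which is our main technical result and is proved in Section 2. In Section 3 we apply it to individual scores. Section 4 contains the algorithm and the proof of Theorem 1.1.

### 1.1 Regular random vectors

Let $0<\theta\le1$ and $K\ge1$. We call a random vector $b\in\mathbb C^d$ with second moment matrix $S=\mathbb E\,bb^*$ *$(\theta,K)$-regular* if

$$\mathbb E\,|x^*b|^{-2\theta}\le K(x^*Sx)^{-\theta}\quad\text{whenever }x^*Sx>0.$$

The vector is compared only with its own second moments. It need not be centered, and $S$ may be singular. Regularity is preserved by linear maps. If $Q\succeq0$ and $\operatorname{tr}SQ>0$, then $W=b^*Qb/\operatorname{tr}SQ$ is a convex combination of variables $|x^*b|^2/x^*Sx$, so

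$$\mathbb E\,W=1,\qquad \mathbb E\,W^{-\theta}\le K.\tag{2}$$

All Gaussian vectors are regular with absolute constants, and so are the rows in our model.

**Lemma 1.2.** *A vector with fixed moduli and independent uniform phases is $(1/8,K)$-regular for an absolute constant $K$.*

*Proof.* Let $Z=\sum_jx_je^{\mathrm i\phi_j}$ with $\|x\|=1$, and put $m=\max_j|x_j|$. Conditioning on all phases except that of a largest term gives $\mathbb P(|Z|\le t)\le t/m$. The Berry–Esseen theorem for $\operatorname{Re}Z$ gives $\mathbb P(|Z|\le t)\le C(t+m)$. Hence $\mathbb P(|Z|\le t)\le C'\sqrt t$ for $t\le1$, which bounds $\mathbb E|Z|^{-1/4}$. $\square$

**Theorem 1.3.** *Let $b_1,\dots,b_n\in\mathbb C^d$ be independent and $(\theta,K)$-regular, and let $H=\sum_ib_ib_i^*$. Suppose that*
$$\mathbb E\|b_i\|^2\le1\ \text{ for all }i,\qquad \mathbb E\,H\succeq LI.$$
*There are $C,c>0$, depending only on $\theta$ and $K$, such that:*

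**a)** *if $L\ge C$, then $\mathbb E\,H^{-1}\preceq (C/L)I$;*

**b)** *if $k$ is an integer with $2\le k\le L/C$, then $\mathbb E\operatorname{tr}H^{-(k-1)}\le2d\,k^{-(k-1)}$;*

**c)** *if $L\ge1+\varepsilon$ with $0<\varepsilon\le1$, then $\mathbb E\operatorname{tr}H^{-c\varepsilon^2}\le16d/\varepsilon$.*

*Consequently, with new constants of the same kind, for all $L\ge3/2$ and $x>0$,*
$$\mathbb P\big(\lambda_{\min}(H)\le xL\big)\le d\,(Cx)^{cL}.\tag{3}$$

For example, take a matrix with independent centered Gaussian entries whose variances have row sums at most $1$ and column sums at least $1+\varepsilon$. By part c), its smallest singular value is at least $(\varepsilon\delta/16d)^{C/\varepsilon^2}$ with probability $1-\delta$. This covers every pattern with two equal variances in each row and three in each column.

The earlier results that we know need either many vectors in every direction or very small entries.

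- The matrix Chernoff inequality [18] allows arbitrary second moments, but needs $L$ of order at least $\log d$.
- For identically distributed vectors, Srivastava and Vershynin [17] removed the logarithm. Mourtada [13] obtained sharp negative moments under a small ball condition, which is the closest precedent for parts a) and b).
- Nie [14] allows different distributions, but needs at least order $d$ of the vectors to be non-negligible in each direction.
- Rudelson and Zeitouni [15] and Cook [7] treat dense, broadly connected variance profiles.
- Brailovskaya and van Handel [3] and Dumitriu and Zhu [9] use the same comparison of row and column sums as we do. Their bounds require the entries to be smaller than the column norms by a power of $\log n$.

The form of (3) is optimal, as one sees by taking $H$ diagonal with independent $\chi^2_L$ entries. Regularity cannot be dropped, since a $2L\times2$ matrix of random signs has rank one with positive probability. The threshold $L>1$ is also sharp.

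**Example 1.1.** Let $b_i=(g_ie_i+g_i'e_{i+1})/\sqrt2$, with indices modulo $d$ and independent standard Gaussians $g_i,g_i'$. Here $L=1$. Define $x_1=1$ and $x_{i+1}=-g_ix_i/g_i'$ for $i<d$, so that $x$ is orthogonal to $b_1,\dots,b_{d-1}$. The sequence $\log|x_i|$ is a centered random walk. With probability bounded below, its middle value exceeds both end values by $\sqrt d$. So $\lambda_{\min}(H)\le Ce^{-2\sqrt d}$ with probability bounded below.

### 1.2 Balanced statistical leverage scores

Fix $L>1$. We first remove the columns that are supported on too few rows. For a set $J$ of columns, let $N(J)$ be the set of rows with a nonzero entry in $J$. Let $J_0$ be a largest minimizer of $|N(J)|-L|J|$. Comparison with the empty set gives $|N(J_0)|\le L|J_0|$.

The *core* of $A$ is obtained by deleting the columns $J_0$, the rows $N(J_0)$ and all zero rows. By the choice of $J_0$, every nonempty set $J$ of core columns meets more than $L|J|$ core rows. On the core we minimize

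$$\Phi(v)=\sum_i\log\Big(1+\sum_j|a_{ij}|^2e^{v_j}\Big)-L\sum_jv_j.\tag{4}$$

To see that a minimizer exists, note that up to an additive constant the first sum is at least

$$\int_0^\infty|N(\{j:v_j>y\})|\,dy\ \ge\ L'\sum_j\max(v_j,0)$$

for some $L'>L$, where $N$ is now taken in the core. So $\Phi$ is coercive. It is also strictly convex. At its minimizer put $s_i=\sum_j|a_{ij}|^2e^{v_j}$. Stationarity says that

$$\sum_i\frac{|a_{ij}|^2e^{v_j}}{1+s_i}=L\qquad\text{for every core column }j.\tag{5}$$

The *balanced scores at level $L$* are

$$q_i=\begin{cases}s_i/(1+s_i)&\text{for core rows},\\ 1&\text{for }i\in N(J_0),\\ 0&\text{for zero rows}.\end{cases}$$

They depend only on $|A|$, and summing (5) shows that $\sum_iq_i\le Ld$.

If we set $L=1$ in (4) and replace the sum inside each logarithm by its largest term, we obtain the dual of the assignment problem in [11]. So we have changed Hook's construction in two ways: the maximum is smoothed, and each column is assigned $L$ rows. Equation (5) is a matrix scaling in the sense of Sinkhorn [16]. At $L=1$ it is formally the canonical equation of Girko [10] for $(A^*A)^{-1}$.

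**Theorem 1.4.** *There are absolute constants $L_0,C$ with the following property. Let $A$ have random phases, and let $q$ be its balanced scores at a level $L\ge L_0$.*

**a)** *$\mathbb E\,p_i(A)\le q_i$ for every $i$.*

**b)** *Draw $A$, and then draw a row $\iota$ from the distribution $p(A)/d$. For every $F\ge1$,*
$$\mathbb P\big(q_\iota/F\le p_\iota(A)\le Fq_\iota\big)\ge1-(L+6)/F.$$

**c)** *With probability at least $1-\delta$, every row satisfies $p_i(A)\le2(d/\delta)^{C/L}q_i$.*

At $L=L_0$, parts a) and b) give an order of magnitude approximation whose constants do not depend on $n$, $d$ or $|A|$. The next two examples show that Hook's normalized scores do not have this property, and that no sign-blind scores can give a two-sided approximation on every row.

**Example 1.2.** Let $|A|$ have first row $(1,0)$ and $n-1>L$ further rows $(0,1)$. Every row occurs in an optimal assignment, so the distribution proposed in [11] is uniform, although $p_1(A)/d=1/2$. The balanced scores are $q_1=1=p_1(A)$ and $q_i=L/(n-1)=Lp_i(A)$ for $i>1$.

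**Example 1.3.** Let $B$ be a $d\times d$ block lower bidiagonal matrix with random phases. Its $2\times2$ diagonal blocks $B_l$ have entries of modulus one. Each subdiagonal block has a single nonzero entry, of modulus one, in position $(1,2)$. Then $|(B^{-1})_{d1}|=\prod_l|\det B_l|^{-1}$.

Form $A$ by multiplying rows $2,\dots,d$ by $R$ and appending the row $R^{-1}e_d^*$. As $R\to\infty$, we have $R^2p_{d+1}(A)\to\prod_l|\det B_l|^{-2}$. The logarithm of this limit has Gaussian fluctuations of order $\sqrt d$. Hence no function of $|A|$ predicts this score to within a factor $e^{o(\sqrt d)}$.

## 2 Inverse moments of matrices with independent rows

Inverse moments are hard to bound directly, because one row can be almost indispensable for invertibility. We therefore shrink the rows by random weights, drawn from a law that favors small determinants. Shrinking can only enlarge the inverse. The point of this particular law is that the other weights reveal very little about any one row.

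Deterministic shrinking of rows with high leverage appears in Cohen et al. [6]. Lemma 2.1 is similar in spirit to the analysis of the exponential mechanism in differential privacy [12].

In this section constants depend only on $\theta$ and $K$. Put $S_i=\mathbb E\,b_ib_i^*$ and $\omega_i=\operatorname{tr}S_i$, and discard the vectors with $\omega_i=0$. The matrix $M=\sqrt L(\mathbb EH)^{-1/2}$ is a contraction, and $H^{-1}=M(MHM)^{-1}M$. So it suffices to prove Theorem 1.3 for the vectors $Mb_i$, and we may assume that

$$\sum_iS_i=LI,\qquad0<\omega_i\le1,\qquad\sum_i\omega_i=Ld.$$

Set $\gamma=\theta/4$ and fix $\eta,\beta>0$. Given the vectors, draw $u\in(0,1]^n$ with density proportional to

$$\prod_iu_i^{\gamma-1}\,\det(G)^{\beta},\qquad\text{where}\quad G=\Big(\eta I+\sum_iu_ib_ib_i^*\Big)^{-1}.\tag{6}$$

We have $(\eta I+H)^{-1}\preceq G\preceq\eta^{-1}I$. All moments of $G$ are therefore finite. By monotone convergence as $\eta\to0$, it is enough to prove the three bounds with $G$ in place of $H^{-1}$.

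When working with one index $i$ we write $b,u,S,\omega$ for $b_i,u_i,S_i,\omega_i$. Let $\mathcal F$ be the $\sigma$-field generated by all $b_j,u_j$ with $j\ne i$. Let $G_0$ be the inverse in (6) with the $i$th term omitted, and put

$$\tau=b^*G_0b,\qquad T=\operatorname{tr}SG_0.$$

Both are positive almost surely. The Sherman–Morrison formula gives

$$G=G_0-\frac{u\,G_0bb^*G_0}{1+u\tau},\qquad\frac{G_0}{1+u\tau}\preceq G\preceq G_0,\qquad\det G=\frac{\det G_0}{1+u\tau}.\tag{7}$$

Given $\mathcal F$ and $b$, the weight $u$ thus has density $u^{\gamma-1}(1+u\tau)^{-\beta}/h(\tau)$, where

$$h(\tau)=\int_0^1u^{\gamma-1}(1+u\tau)^{-\beta}\,du .$$

We write $\mathbb E_u$ for this conditional expectation.

**Lemma 2.1.** *For every $\beta>0$, the conditional law of $b$ given $\mathcal F$ has a density $\rho$ with respect to the law $\mu$ of $b$, and $\int\rho^2\,d\mu\le4K$. Hence, for every $\mathcal F$-measurable $Q\succeq0$ and $0<t<1$,*
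$$\mathbb P\big(t\operatorname{tr}SQ\le b^*Qb\le t^{-1}\operatorname{tr}SQ\ \big|\ \mathcal F\big)\ge1-3Kt^{\theta/2}.\tag{8}$$

*Proof.* Fix the vectors $b_j$ for $j\ne i$, and let $w=(u_j)_{j\ne i}$. Write $\tau_w(b)$ and $T_w$ to show the dependence on $w$. Put $\nu(dw)=\prod_jw_j^{\gamma-1}\det(G_0(w))^\beta\,dw$. By (7), the joint law of $(b,w)$ is

$$\mu(db)\,\frac{h(\tau_w(b))\,\nu(dw)}{\int h(\tau_{w'}(b))\,\nu(dw')}.$$

Let $X_w(b)=h(\tau_w(b))/h(T_w)$. Let $Y(b)$ be the average of $X_{w'}(b)$ under the probability measure proportional to $h(T_{w'})\,\nu(dw')$, which does not depend on $b$. Then

$$\rho=\frac{X_w/Y}{\int(X_w/Y)\,d\mu}.$$

The function $h$ is decreasing, while $\tau^\gamma h(\tau)=\int_0^\tau x^{\gamma-1}(1+x)^{-\beta}dx$ is increasing. With $W=\tau_w(b)/T_w$ and $4\gamma=\theta\le1$, this gives

$$X_w^4\le1+W^{-\theta},\qquad X_w^{-4}\le1+W.$$

By (2), $\int X_w^4\,d\mu\le2K$ and $\int X_w^{-4}\,d\mu\le2$. Jensen's inequality gives the same two bounds for $Y$. By Cauchy–Schwarz, both $\int(X_w/Y)^2d\mu$ and $\int(Y/X_w)^2d\mu$ are at most $2\sqrt K$. Jensen's inequality also gives $(\int (X_w/Y)\,d\mu)^{-2}\le\int(Y/X_w)^2d\mu$. Therefore $\int\rho^2d\mu\le4K$.

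By (2), the complement of the event in (8) has $\mu$-probability at most $Kt^\theta+t\le2Kt^\theta$. By Cauchy–Schwarz, its conditional probability is at most $(8K^2t^\theta)^{1/2}$. $\square$

The next two lemmas concern a pair of matrices $Q,Q_0$ and an integer $k$, chosen in one of two ways:

**i)** $k\ge2$, $Q=G^k$ and $Q_0=G_0^k$;

**ii)** $k=2$, $Q=Gff^*G$ and $Q_0=G_0ff^*G_0$, for a fixed vector $f$.

**Lemma 2.2.** *In both cases,*
$$b^*Qb\ge\tfrac12\,b^*Q_0b\quad\text{if }u\tau\le\tfrac1{4k},\tag{9}$$
*and for all $u$,*
$$\operatorname{tr}SQ\le2(1+u\tau)^k\big(\operatorname{tr}SQ_0+kTu\,b^*Q_0b\big).\tag{10}$$

*Proof.* **i)** Let $\xi=G_0^{1/2}b/\sqrt\tau$ and $p=u\tau/(1+u\tau)$. Then $G=G_0^{1/2}PG_0^{1/2}$ with $P=I-p\,\xi\xi^*$. For $g\ne0$ let $\zeta=G_0^{1/2}g/\|G_0^{1/2}g\|$. We have

$$g^*G^kg=(g^*G_0g)\ \zeta^*PG_0P\cdots G_0P\zeta,$$

with $k$ factors $P$ and $k-1$ factors $G_0$.

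Expand each $P$. A term that uses $-p\,\xi\xi^*$ exactly $j$ times is $(-p)^j$ times a product of numbers $x^*G_0^ay$. Here $x,y\in\{\xi,\zeta\}$, and the exponents $a\ge0$ sum to $k-1$. Let

$$\Gamma=\max(\xi^*G_0^{k-1}\xi,\ \zeta^*G_0^{k-1}\zeta).$$

Since $\xi$ and $\zeta$ are unit vectors, the Cauchy–Schwarz and Jensen inequalities give $|x^*G_0^ay|\le\Gamma^{a/(k-1)}$. So each product has modulus at most $\Gamma$. Summing the terms with $j\ge1$ and using $p\le u\tau$, we obtain

$$|g^*G^kg-g^*G_0^kg|\le\big((1+u\tau)^k-1\big)\max\Big(g^*G_0^kg,\ \frac{g^*G_0g}{\tau}\,b^*G_0^kb\Big).$$

Taking $g=b$ proves (9), because $e^{1/4}-1<1/2$. For (10), write $S=\sum_lg_lg_l^*$, bound the maximum by the sum, and add over $l$. Then use $(1+u\tau)^k-1\le ku\tau(1+u\tau)^k$.

**ii)** Put $y=Gf$ and $y_0=G_0f$. By (7), $b^*y=b^*y_0/(1+u\tau)$, which gives (9). Also $b^*G_0SG_0b\le\tau\|G_0^{1/2}SG_0^{1/2}\|\le\tau T$. Using (7) again,

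$$y^*Sy\le2y_0^*Sy_0+\frac{2u^2\tau T}{(1+u\tau)^2}|b^*y_0|^2\le2y_0^*Sy_0+2Tu|b^*y_0|^2.\qquad\square$$

**Lemma 2.3.** *Let $\beta=3k+1$. In both cases there is a constant $C_1$, independent of $k$, such that*
$$\sum_i\mathbb E\,\frac{\operatorname{tr}S_iQ}{1+k\operatorname{tr}S_iG}\le C_1\,\mathbb E\operatorname{tr}(G^{-1}Q).\tag{11}$$

*Proof.* Fix $i$ and put $\sigma=1/(1+k\tau)$. For $u\le\sigma$ we have $u\tau\le1/k$, so $(1+u\tau)^{-\beta}\ge e^{-4}$. For all $u\le1$ we have

$$(1+u\tau)^{-2k}\le(1+ku\tau)^{-2}\le4(1+u/\sigma)^{-2}.$$

Since $0<\gamma<1$, it follows that $\int_0^1u^{\gamma-1+j}(1+u\tau)^{-2k}du\le C\sigma^{\gamma+j}$ for $j=0,1$. Hence $c\sigma^\gamma\le h(\tau)\le C\sigma^\gamma$, and

$$\mathbb E_u\big[u^j(1+u\tau)^{k+1}\big]\le C\sigma^j\quad(j=0,1),\qquad\mathbb E_u\big[u\,\mathbf 1_{u\le\sigma/4}\big]\ge c\sigma.\tag{12}$$

Define

$$Z=\frac{b^*Q_0b}{1+k\tau},\qquad Z_0=\frac{\operatorname{tr}SQ_0}{1+kT}.$$

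From (9) and (12) we get $\mathbb E_u[u\,b^*Qb]\ge cZ$. From (7) we have $1+kT\le(1+u\tau)(1+k\operatorname{tr}SG)$. Combining this with (10) and (12) gives

$$\mathbb E_u\frac{\operatorname{tr}SQ}{1+k\operatorname{tr}SG}\le2\,\mathbb E_u\big[(1+u\tau)^{k+1}(Z_0+u\,b^*Q_0b)\big]\le C(Z_0+Z).$$

Apply (8) to $Q_0$ and to $G_0$, with $t$ a small constant. It shows that $Z\ge t^2Z_0$ with conditional probability at least $1/2$, so $\mathbb EZ_0\le C\,\mathbb EZ$. The $i$th term in (11) is therefore at most $C_1\mathbb E[u_ib_i^*Qb_i]$. To finish, sum over $i$ and use $\sum_iu_ib_ib_i^*\preceq G^{-1}$. $\square$

*Proof of Theorem 1.3.* **a)** Take $\beta=7$. Let $m=\lambda_{\max}(\mathbb EG)$, and let $f$ be a corresponding unit eigenvector. The vector $y=Gf$ has mean $mf$, and $\mathbb E\operatorname{tr}S_iG\le m$. By Cauchy–Schwarz,

$$m^2f^*S_if=\|\mathbb E\,S_i^{1/2}y\|^2\le(1+2m)\,\mathbb E\frac{y^*S_iy}{1+2\operatorname{tr}S_iG}.$$

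Sum over $i$ and apply (11) in case ii), where $\mathbb E\operatorname{tr}(G^{-1}Q)=\mathbb Ef^*Gf=m$. The result is $Lm^2\le C_1m(1+2m)$. If $L\ge4C_1$, this gives $m\le2C_1/L$.

**b)** Take $\beta=3k+1$. For fixed $i$, the numbers $m_j=\operatorname{tr}S_iG^j$ are the moments of a positive measure on $(0,\infty)$ of mass $\omega_i\le1$. Hölder's inequality gives $m_1m_{k-1}\le m_k$. The scalar inequality $x^{k-1}\le kx^k+k^{1-k}$ gives $m_{k-1}\le km_k+\omega_ik^{1-k}$. Together they imply

$$m_{k-1}\le\frac{2k\,m_k}{1+km_1}+\omega_ik^{1-k}.$$

Summing over $i$ and using (11) in case i), we obtain

$$L\,\mathbb E\operatorname{tr}G^{k-1}\le2kC_1\,\mathbb E\operatorname{tr}G^{k-1}+Ld\,k^{1-k}.$$

The claim follows when $L\ge4C_1k$.

**c)** We may carry out the initial normalization with $L=1+\varepsilon$. Take

$$\lambda=\gamma\varepsilon/2,\qquad\beta=\gamma+\lambda,\qquad\alpha=c_0\varepsilon^2,$$

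where $c_0\le\gamma/200$ is a small constant.

The vectors $z_i=\sqrt{u_i}\,G^{1/2}b_i$ satisfy $\sum_iz_iz_i^*\preceq I$, so $\operatorname{tr}G^\alpha\ge\sum_iz_i^*G^\alpha z_i$. For a fixed $i$ we have $\|z\|^2=p=u\tau/(1+u\tau)$ and $z^*G^{-1}z=u\|b\|^2$. Jensen's inequality for $x\mapsto x^{-\alpha}$ gives $z^*G^\alpha z\ge p\,\big(p/(u\|b\|^2)\big)^\alpha$. Therefore

$$\mathbb E_u\,z^*G^\alpha z\ge R(\tau)\Big(\frac\tau{\|b\|^2}\Big)^\alpha,\qquad\text{where}\quad R(\tau)=\mathbb E_u\frac{u\tau}{(1+u\tau)^{1+\alpha}}.\tag{13}$$

We need two lower bounds for $R$. The variable $x=u\tau$ has density $x^{\gamma-1}(1+x)^{-\beta}/V$ on $(0,\tau]$, where $V$ is the normalizing constant. With $\ell=\min(1,\tau)$, we have $V\le\ell^\gamma(1/\gamma+1/\lambda)\le3\ell^\gamma/(\gamma\varepsilon)$. Integrating over $(0,\ell]$ shows that $VR(\tau)\ge\ell^{1+\gamma}/16$. Thus

$$R(\tau)\ge c_1\varepsilon\min(1,\tau),\qquad c_1=\gamma/48.\tag{14}$$

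Now let $\tau\ge1$, so that $V\ge1/(2\gamma)$. Integrating the derivative of $x^\gamma(1+x)^{-\beta-\alpha}$ over $(0,\tau]$ gives

$$(\beta+\alpha)R(\tau)\ge\gamma\,\mathbb E_u(1+x)^{-\alpha}-2\gamma\tau^{-\lambda}.$$

The expectation on the right is at least its value for $\tau=\infty$. In that case $1/(1+x)$ has the law $\mathrm{Beta}(\lambda,\gamma)$, which stochastically dominates $\mathrm{Beta}(\lambda,1)$ because $\gamma<1$. So the expectation is at least $\lambda/(\lambda+\alpha)\ge1-\varepsilon/100$. Also $\gamma/(\beta+\alpha)\ge(1-\varepsilon/100)/(1+\varepsilon/2)$. Hence

$$R(\tau)\ge a:=\frac{1-3\varepsilon/100}{1+\varepsilon/2}\qquad\text{for }\tau\ge\tau_0:=(200/\varepsilon)^{1/\lambda}.\tag{15}$$

Define $t$ by $6Kt^{\theta/2}=\varepsilon/100$, and set $y_*=\tau_0/(c_1\varepsilon t)$. Then $\log(1/t)\le C\log(2/\varepsilon)$ and $\log y_*\le C\varepsilon^{-1}\log(2/\varepsilon)$. We can therefore choose $c_0$, independently of $\varepsilon$, so that

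$$t^{2\alpha}\ge1-\varepsilon/100,\qquad y_*^\alpha\le2 .$$

Put $y=T/\omega$, which is $\mathcal F$-measurable, and suppose first that $y\ge y_*$. By (8), with conditional probability at least $1-\varepsilon/100$ we have both $\tau\ge tT$ and $\|b\|^2\le\omega/t$. On this event

$$\tau/\|b\|^2\ge t^2y,\qquad\tau\ge\omega\tau_0/(c_1\varepsilon).$$

It follows that $R(\tau)\ge a\omega$ on this event. Indeed, (15) applies if $\omega\ge c_1\varepsilon$, and otherwise (14) gives $R(\tau)\ge\min(c_1\varepsilon,\omega\tau_0)\ge\omega$. Since $a(1-\varepsilon/100)^2\ge1/(1+3\varepsilon/4)$, inequality (13) yields

$$(1+3\varepsilon/4)\,\mathbb E[z^*G^\alpha z\mid\mathcal F]\ge\omega(y^\alpha-2).$$

This also holds when $y<y_*$, since the right side is then negative.

Concavity and $G\preceq G_0$ give $\operatorname{tr}SG^\alpha\le\omega(\operatorname{tr}SG/\omega)^\alpha\le\omega y^\alpha$. Taking expectations and summing over $i$, we find

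$$(1+3\varepsilon/4)\,\mathbb E\operatorname{tr}G^\alpha\ge(1+\varepsilon)\,\mathbb E\operatorname{tr}G^\alpha-2(1+\varepsilon)d.$$

So $\mathbb E\operatorname{tr}G^\alpha\le16d/\varepsilon$.

Finally, (3) follows from Markov's inequality. Use part b) with $k=\lfloor L/(4C_1)\rfloor$ if $L\ge8C_1$, and part c) with $\varepsilon=1/2$ otherwise. In both cases the probability is at most $d(Cx)^{\ell}$ for an exponent $\ell\ge cL$. This gives (3) when $Cx\le1$, and (3) is trivial when $Cx>1$. $\square$

## 3 Scores of matrices with random phases

From now on $a_i^*$ denotes a row of the core after column $j$ has been multiplied by $e^{v_j/2}$. Thus $\|a_i\|^2=s_i$. Core rows vanish on $J_0$. By (1), deleting rows can only increase the remaining scores, and column scaling does not change them. So $p_i(A)$ is at most the score of row $i$ in the scaled core.

*Proof of Theorem 1.4.* For core rows put $b_i=a_i/\sqrt{1+s_i}$, and let $H=\sum_ib_ib_i^*$. These vectors are independent and regular by Lemma 1.2, and $\|b_i\|^2=q_i\le1$. Their second moment matrices are diagonal, so (5) says exactly that $\mathbb EH=LI$. Parts a) and c) are trivial for rows outside the core.

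**a)** The matrix $H_i=H-b_ib_i^*$ is independent of $a_i$ and has mean at least $(L-1)I$. For $L_0$ large enough, Theorem 1.3 a) gives $\mathbb EH_i^{-1}\preceq I$. So $\tau=a_i^*H_i^{-1}a_i$ has mean at most $s_i$. The Gram matrix of the scaled core dominates $H_i+a_ia_i^*$, and hence $p_i(A)\le\tau/(1+\tau)$. By concavity,

$$\mathbb E\,p_i(A)\le\frac{s_i}{1+s_i}=q_i .$$

**b)** We bound $\sum_ip_i(A)^2/q_i$, taken over the nonzero rows. Rows with $q_i\ge1/2$ contribute at most $2d$. Every other row is a core row with $s_i<1$, so $p_i(A)\le2b_i^*H^{-1}b_i$. By Cauchy–Schwarz, $p_i(A)^2/q_i\le4b_i^*H^{-2}b_i$. These terms sum to at most $4\operatorname{tr}H^{-1}$, whose mean is at most $4d$.

It follows that $\mathbb E[p_\iota(A)/q_\iota]\le6$. Also $\mathbb E[q_\iota/p_\iota(A)]\le\sum_iq_i/d\le L$. Apply Markov's inequality to both ratios.

**c)** For $L_0$ large enough, (3) gives $\lambda_{\min}(H)\ge(\delta/d)^{C/L}$ with probability at least $1-\delta$. On that event every core row satisfies

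$$p_i(A)\le\min\big(1,\ s_i/\lambda_{\min}(H)\big)\le(d/\delta)^{C/L}\min(1,s_i)\le2(d/\delta)^{C/L}q_i.\qquad\square$$

Part a) also holds for small relative perturbations of an arbitrary fixed matrix. Multiply each entry by $1+\sigma g_{ij}$, with independent standard Gaussians $g_{ij}$ and $0<\sigma\le1$, and compute $q$ from the unperturbed moduli. The perturbed vectors $b_i/\sqrt2$ satisfy the hypotheses of Theorem 1.3 at level $\sigma^2L/2$. The same proof then gives $\mathbb Ep_i\le q_i$ whenever $L\ge C/\sigma^2$.

## 4 Sign-blind row selection algorithm

Independent sampling can miss a column altogether when $L$ is smaller than $\log d$. We avoid this by rounding deterministically, using the following standard lemma.

**Lemma 4.1** (Beck and Fiala [2]). *Let $c_{ij}\ge0$ with $\sum_jc_{ij}=1$ for each $i$, and let $x\in[0,1]^n$. There is $\hat x\in\{0,1\}^n$, agreeing with $x$ in its integer coordinates, such that $|\sum_i(\hat x_i-x_i)c_{ij}|\le1$ for all $j$.*

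*Proof.* Let $U$ be the set of fractional coordinates. If $U$ is nonempty, fewer than $|U|$ columns have $\sum_{i\in U}c_{ij}>1$. So we can move the coordinates in $U$, preserving $\sum_ix_ic_{ij}$ for those columns, until another coordinate becomes an integer. Repeat this until $U$ is empty. Once a column has $\sum_{i\in U}c_{ij}\le1$, its sum changes by at most $1$ in total. $\square$

**Algorithm 1.** Given $|A|$ and $r\ge6d$, construct a diagonal matrix $D$.

1. Set $L=(r/d-1)/2$. Find $J_0$ and the minimizer $v$ of (4).
2. For core rows, set $x_i=\min(1,s_i)$ and $c_{ij}=|a_{ij}|^2e^{v_j}/s_i$, where $a_{ij}$ are the entries of $A$.
3. Round $x$ to $\hat x$ by Lemma 4.1.
4. Set $D_{ii}=\hat x_i/\sqrt{x_i}$ on the core, $D_{ii}=1$ on $N(J_0)$, and $D_{ii}=0$ on zero rows.

*Proof of Theorem 1.1.* **a)** We have $L\ge5/2$ and $L\ge r/(3d)$. Since $q_i\le x_i\le2q_i$, equation (5) shows that $\Lambda_j=\sum_ix_ic_{ij}$ lies in $[L,2L]$. The number of selected rows is

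$$|N(J_0)|+\sum_j\sum_i\hat x_ic_{ij}\le L|J_0|+(2L+1)(d-|J_0|)\le r.$$

Let $z_i=a_i/\sqrt{s_i}$ be the normalized core rows, and put

$$H=\sum_ix_iz_iz_i^*,\qquad\hat H=\sum_i\hat x_iz_iz_i^*.$$

Rows with $s_i\ge1$ have $\hat x_i=x_i=1$. So, after column scaling and padding with zeros, the Gram matrices of $A$ and $DA$ are $H+E$ and $\hat H+E$ with the same $E\succeq0$. Here $E$ is the sum of $\sum_i\max(s_i-1,0)z_iz_i^*$ and the Gram matrix of the rows $N(J_0)$.

Let $\Lambda=\operatorname{diag}(\Lambda_j)$, and let $X$ be either $\Lambda^{-1/2}H\Lambda^{-1/2}$ or $\Lambda^{-1/2}\hat H\Lambda^{-1/2}$. If both choices have spectrum in $[e^{-y},e^y]$, then $e^{-2y}H\preceq\hat H\preceq e^{2y}H$. These inequalities persist after adding $E$ to $H$ and $\hat H$, so $\kappa(D,A)\le e^{4y}$. It therefore suffices to show that each choice has such a spectrum, with $y=C(\sqrt t+t)$, with probability at least $1-\delta/2$.

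The matrix $X$ is a sum of independent positive semidefinite rank one matrices of norm at most $1/L$. By Lemma 4.1, $\|\mathbb EX-I\|\le1/L$. The matrix Bernstein inequality [18, Theorem 1.4] states that independent centered Hermitian $d\times d$ matrices $Y_i$, with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le\sigma^2$, satisfy

$$\mathbb P\Big(\big\|\sum_iY_i\big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2/2}{\sigma^2+Ry/3}\Big).$$

We may take $R=1/L$ and $\sigma^2=2/L$. So with probability at least $1-\delta/4$,

$$\|X-I\|\le C(\sqrt t+t).\tag{16}$$

This gives the required upper bound for all $t$. It also gives the lower bound when the right side of (16) is at most $1/2$.

Otherwise $t$ is bounded below by an absolute constant. The matrix $LX$ satisfies the hypotheses of Theorem 1.3 at level $L-1\ge3/2$. By (3), with probability at least $1-\delta/4$,

$$\lambda_{\min}(X)\ge c\,\big(\delta/(4d)\big)^{C/L}\ge e^{-C't}.$$

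**b)** Let $A$ be block diagonal, with $\lfloor d/2\rfloor$ blocks of size $N\times2$ whose entries have modulus one. Add a $1\times1$ block if $d$ is odd. We choose $N$ at the end. By conditioning we may assume that $D$ is deterministic.

Put $m=8r/d$. At least $d/4$ of the two-column blocks contain at most $m$ selected rows. If one of them contains none, then $\kappa(D,A)=\infty$. Otherwise the Gram matrix of each such block of $DA$ is a multiple of

$$\begin{bmatrix}1&\zeta\\ \bar\zeta&1\end{bmatrix},\qquad\zeta=\sum_lw_le^{\mathrm i\phi_l}.$$

Here $w$ is a probability vector with at most $m$ entries, and the $\phi_l$ are independent and uniform on $[-\pi,\pi]$. The condition number of this matrix is $\chi=(1+|\zeta|)/(1-|\zeta|)\ge e^{2|\zeta|}$. We give two lower bounds for it.

First let $\mu=\frac12\min(1,\sqrt{t/8})$, and note that $t/8=(\log d)/m$. We claim that

$$\mathbb P(|\zeta|\ge\mu/4)\ge\frac1{8\sqrt d}.\tag{17}$$

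We have $\mathbb E|\zeta|^2=\|w\|^2$ and $\mathbb E|\zeta|^4\le2\|w\|^4$. If $\|w\|^2\ge\mu^2/8$, the Paley–Zygmund inequality shows that the probability in (17) is at least $1/8$.

If $\|w\|^2<\mu^2/8$, change the law of each $\phi_l$ by the density $1+2\mu\cos\phi_l$. Under the new law $\operatorname{Re}\zeta$ has mean $\mu$ and variance at most $\mu^2/8$. So it is at least $\mu/2$ with probability at least $1/2$. The joint density has second moment at most $(1+2\mu^2)^m\le\sqrt d$ under the original law. By Cauchy–Schwarz, the original probability is at least $1/(4\sqrt d)$. This proves (17).

Second, let $\psi=\pi d^{-1/(2m)}$. With probability at least $d^{-1/2}$, all the $\phi_l$ lie in $[-\psi,\psi]$. Then $1-|\zeta|\le\psi^2/2$, so $\log\chi\ge t/8-2$.

The blocks are independent. With probability at least $1-2e^{-\sqrt d/32}$, each of the two events occurs in some block. In that case the largest of the block condition numbers satisfies

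$$\log\chi\ge\max(\mu/2,\ t/8-2)\ge2c(\sqrt t+t)$$

for an absolute constant $c>0$. By the law of large numbers, we can choose $N$ so that, with probability at least $0.95$, the Gram matrix of every block of $A$ has condition number at most $e^{c(\sqrt t+t)}$. For any block, $\kappa(D,A)$ is at least the ratio of the two condition numbers. Taking $d_0$ large completes the proof. $\square$

We end with the cost. Each stage of the rounding is one linear solve, and $J_0$ is given by a minimum cut. By (5), the numbers $f_{ij}=|a_{ij}|^2e^{v_j}/(1+s_i)$ and $f_{i0}=1/(1+s_i)$ minimize

$$\sum_{i,j}f_{ij}\log\frac{f_{ij}}{|a_{ij}|^2}+\sum_if_{i0}\log f_{i0}\qquad\text{subject to}\qquad f_{i0}+\sum_jf_{ij}=1,\quad\sum_if_{ij}=L.$$

This is an entropy-regularized transport problem on the nonzero pattern of $A$. Chen et al. [4, Section 10] solve such problems, for polynomially bounded data, to inverse polynomial additive error in almost linear time. Their algorithm also finds minimum cuts in almost linear time. By Pinsker's inequality, a small error in the objective gives a small error in $f$. So if $L$ is an integer and the logarithms of the nonzero moduli are polynomially bounded, we can compute $\tilde q\ge q$ with $\sum_i\tilde q_i\le Ld+1$ in time $\operatorname{nnz}(A)^{1+o(1)}$.

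For $L=\lceil C\varepsilon^{-2}\log(2d/\delta)\rceil$ and $0<\varepsilon\le1$, the rounding step is unnecessary. Keep row $i$ independently with probability $\pi_i=\min(1,2\tilde q_i)$ and give it weight $\pi_i^{-1/2}$. Since $\pi_i\ge x_i$, the corresponding matrix $\hat H$ has mean $\Lambda$ and independent terms of norm at most one. The argument for (16) then gives distortion at most $1+\varepsilon$ with probability $1-\delta$. This case does not use regularity, so it also covers real matrices with independent random signs. The running time has no $d^\omega$ term from matrix multiplication, in contrast to the bounds for general matrices (see for example [5]).

## Conclusion

For matrices with random phases, the moduli are enough to select rows, as Hook anticipated. Smoothing his assignment problem and assigning several rows to each column gives scores with dimension-free guarantees. It also gives a selection rule whose logarithmic distortion is optimal up to a constant factor for every $r\ge6d$. The underlying inequality, Theorem 1.3, applies to any independent regular rows and holds down to the sharp threshold $L>1$.

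We have not determined the optimal distortion for $d\le r<6d$, or the best dependence on $\varepsilon$ in Theorem 1.3 c). The absolute constants have not been optimized.
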